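# Copositivity and the Complexity of Local Optimality for Problems with Elementary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear programs built from arithmetic operations, exp, log, sin, and cos are considered at a rational feasible point. Suppose that, at this point, the arguments of exp, sin, cos and the values of log are given rational numbers, and that either all the trigonometric ones or all the others vanish. We compute in polynomial time a quartic form which is copositive iff the point is a local solution. No constraint qualification or nondegeneracy is required. Hence, local optimality in this class is complete for the universal theory of the reals, as it is for polynomial problems, although global optimality is undecidable. The result follows from a transfer theorem for first-order statements with a fixed number of quantifier blocks, in which exp and sin are evaluated near zero. This theorem also covers Abadie's constraint qualification. No unproved conjecture is used.

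**Key Words.** Local optimality conditions, copositive forms, elementary functions, constraint qualifications, theory of the reals, Łojasiewicz exponents.

## 1. Introduction

Danninger (Ref. 1) writes the second-order optimality conditions as copositivity conditions. Three examples there, two of them involving log or exp, show the limits of these conditions: they leave a gap, and the constraint qualification they need may fail for every multiplier. For concave quadratic problems, Ref. 1 gives exact copositivity criteria for both local and global optimality, while doubting that global optimality has a local criterion in general. This raises the question whether problems like those in the examples have an exact criterion for local optimality, and what it costs.

For polynomial data, the answer is known. Checking local optimality is NP-hard for quadratic programs (Ref. 2) and tractable for unconstrained cubics (Ref. 3). Statements of the form "for all sufficiently small $t$" were studied by Bürgisser and Cucker (Ref. 4). Schaefer and Štefankovič (Ref. 5) showed that this quantifier adds no complexity, which places local optimality in the class $\forall\mathbb R$.

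With transcendental data, much less is known. The theory of the reals with exp is decidable under Schanuel's conjecture (Ref. 6), and with sin it is undecidable (Ref. 7). The closest earlier work is that of Gabrielov (Refs. 8–9), who describes the closure of a semi-Pfaffian set through Taylor polynomials of exponential degree. This decides local optimality whenever one can compute with the constants involved, but through a formula of exponential size. For alternating quantifiers, there are cylindrical decompositions (Refs. 10–11) and effective elimination for power series (Ref. 12). To our knowledge, these give no singly exponential bounds in the number of variables.

We show that, under the rationality assumptions (A) and (B) of Section 2, the transcendental functions can be removed in polynomial time. This holds for local statements with any fixed number of quantifier blocks, and no block is added. In particular, local optimality becomes the copositivity of one quartic form of polynomial size.

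The main new tool is a singly exponential bound for the order of vanishing of a minimax function. We combine it with three known ideas: Taylor truncation as in Ref. 9, the use of Łojasiewicz inequalities to normalize quantifiers as in Ref. 5, and evaluation by the arithmetic-geometric mean (Ref. 13), which was applied in real complexity theory in Ref. 14.

Section 2 states the results. Section 3 proves the growth estimate, Section 4 the transfer theorem, and Section 5 the copositivity criterion.

## 2. Local Conditions for Problems with Elementary Functions

Consider the problem

$$f(x)\to\min,\qquad \text{s.t. } x\in M:=\{x\in\mathbb R^n: g_i(x)\le 0,\ 1\le i\le m\}. \tag{1}$$

The functions are given by a straight-line program. Each step applies one of $+,-,\times,/,\exp,\log,\sin,\cos$ to variables, rational constants, or earlier results. Let $\bar x\in M\cap\mathbb Q^n$ be a point at which all steps are defined. Numbers are written in binary, and running times refer to the Turing model.

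**Definition 2.1.** The phase of an exp, sin, or cos step is its argument at $\bar x$. The phase of a log step is its value at $\bar x$.

We use the following assumptions on the input:

(A) all phases are rational and are supplied with the problem;

(B) either all phases of sin and cos steps vanish, or all phases of exp and log steps vanish.

Both hold at every rational point if $f$ and the $g_i$ are rational polynomials in $x$ and in terms $\exp q_j(x)$. Here, the $q_j$ are polynomials with rational coefficients and degrees written in unary. The same is true with terms $\sin q_j(x)$ and $\cos q_j(x)$ instead. Both assumptions also hold for the functions written out in Examples 2.1–2.3 of Ref. 1.

Let $I(\bar x)$ be the set of binding constraints. For $J\subset I(\bar x)$, put

$$M_J=\{x\in M: g_j(x)=0,\ j\in J\},$$

$$\Gamma_J=\{u: Dg_i(\bar x)u\le0,\ i\in I(\bar x);\ Dg_j(\bar x)u=0,\ j\in J\}.$$

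Abadie's constraint qualification for $M_J$ requires every $u\in\Gamma_J$ to be a limit of vectors $(x-\bar x)/\tau$, with $x\in M_J$ and $\tau\downarrow0$. If $J$ is the support of a multiplier $\lambda$, then $M_J$ and $\Gamma_J$ are the sets $M_\lambda^*$ and $\Gamma^*$ of Ref. 1.

A form is called copositive if it is nonnegative on the nonnegative orthant. A polynomial sentence is a closed prenex formula over $\mathbb R$ whose atoms are integer polynomial inequalities. The class $\Sigma_k\mathbb R$ consists of the problems that reduce in polynomial time to the truth of such a sentence with $k$ alternating quantifier blocks, the first being existential. For $\Pi_k\mathbb R$, the first block is universal, and $\forall\mathbb R=\Pi_1\mathbb R$. All these classes lie in PSPACE (Refs. 5, 15).

**Theorem 2.1.**

(a) Under (A) and (B), one can compute in polynomial time an integer quartic form which is copositive iff $\bar x$ is a local solution of (1). The same can be done for strict local solutions. Checking local optimality in this class is $\forall\mathbb R$-complete.

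(b) Under (A) and (B), checking Abadie's constraint qualification for $M_J$ belongs to $\Pi_2\mathbb R$.

(c) Under (A) alone, all three properties are decidable.

The proof is given in Section 5. The next examples show the difficulty and the limits of the result.

**Example 2.1.** The $s$-fold iterate $\phi_s$ of $\exp x-1-x$ begins with a positive multiple of $x^{2^s}$. The origin is a local minimizer of $\phi_s$ but not of $-\phi_s$, so exponentially many derivatives may matter. Moreover, simple truncation fails at every order. Replacing exp by a nonconstant Taylor polynomial turns $\exp(x)\exp(-x)-1\equiv0$ into a nonzero polynomial. For this polynomial or its negative, the origin is not a local minimizer.

**Example 2.2.** Let $c$ be any constant built from the admitted operations. The origin is a local minimizer of $-c^2x^2$ iff $c=0$. Without (A), local optimality therefore contains the zero problem for elementary constants, for which no unconditional algorithm is known.

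**Example 2.3.** This example follows the idea of Ref. 7. Let $D$ be an integer polynomial. Minimize $-x_0$, subject to $x_0\ge0$ and

$$x_0(w-3)(w-4)\le0,\qquad x_0\Big[D(z)^2+\sin^2w+\sum_i\sin^2(wz_i)\Big]\le0 .$$

The origin is feasible, and all its phases vanish. A feasible point with $x_0>0$ has $w=\pi$, $z$ integral, and $D(z)=0$. Hence, the origin is a global solution iff $D$ has no integer zero, which is undecidable (Ref. 16). By Theorem 2.1, no algorithm can reduce global optimality to local optimality tests within this class. This confirms one precise form of the doubt expressed in Ref. 1.

We now state the general result. From here on, integer polynomials may be given by straight-line programs using $+,-,\times$ and the constant 1. "For small $t$" means for all sufficiently small $t>0$.

**Definition 2.2.** A local formula with $k$ blocks is a formula

$$\Phi(t,\theta):\quad Q_1x^1\in\mathbb R^{n_1}\cdots Q_kx^k\in\mathbb R^{n_k}\ \varphi ,$$

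with alternating quantifiers, $t\in(0,1]$, and parameters $\theta\in[-3,3]^d$. Here, $\varphi$ is a Boolean combination of integer polynomial inequalities in $(t,\theta,x)$ and of atoms

$$E_t(u,v):\ |u|\le t \text{ and } v=\exp u,\qquad S_t(u,v):\ |u|\le t \text{ and } v=\sin u,$$

where $u,v$ are quantified variables. We call $\Phi$ valid at $\theta$ if $\Phi(t,\theta)$ holds for small $t$.

**Theorem 2.2.** Fix $k\ge1$, and consider local formulas $\Phi$ with $k$ blocks.

(a) The set of all $\theta$ at which $\Phi$ is valid is semialgebraic, and a description by integer polynomials can be computed.

(b) Let $d=1$, and let $\theta=e$ or $\theta=\cos1$. One can compute in polynomial time a polynomial sentence with the same quantifier pattern $Q_1,\dots,Q_k$ which is true iff $\Phi$ is valid at $\theta$.

Every polynomial sentence is itself a local formula. So validity in (b) is complete for $\Sigma_k\mathbb R$ if $Q_1=\exists$, and for $\Pi_k\mathbb R$ if $Q_1=\forall$.

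## 3. Growth Estimates for Minimax Functions

Throughout, poly denotes a polynomial bound which may depend on $k$. Put $C=[-1,1]$. We use three known facts.

**(F1)** (Refs. 17–18.) Call a set definable if it has a first-order description by polynomials and by analytic functions restricted to compact cubes. Then:

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A positive definable function of $t$ equals $ct^\sigma(1+o(1))$ as $t\downarrow0$, with $c>0$ and $\sigma\in\mathbb Q$.
- Every point in the closure of a definable set is the initial point of an analytic arc that otherwise lies in the set.
- Two points of a connected definable set are joined in it by a continuous path which is $C^1$ off a finite set.

**(F2)** (Khovanskii, Ref. 19; see also Ref. 10, Section 3.) Let $h_1,\dots,h_r$ be a Pfaffian chain on $(-3,3)^n$: the $h_j$ are analytic, and each partial derivative of $h_j$ is a polynomial in $x,h_1,\dots,h_j$. Suppose these polynomials have bounded degree. Then the common zeros in $[-2,2]^n$ of polynomials of degree at most $D$ in $x,h_1,\dots,h_r$ form at most $(2D)^{\mathrm{poly}(n+r)}$ connected components.

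**(F3)** (Ref. 20, Chapter 2.) The generalized gradient $\partial V(p)$ of a locally Lipschitz function is the convex hull of the limits of gradients at points tending to $p$. It has a closed graph and contains all Fréchet subgradients and supergradients. A partial generalized gradient is contained in the corresponding projection of $\partial V$.

**Definition 3.1.** A minimax function of depth $k$ and format $s$ is a function

$$V(p)=\operatorname*{opt}_{y^1\in C^{n_1}}\cdots\operatorname*{opt}_{y^k\in C^{n_k}}F(p,y),$$

where each opt is min or max, and there are at most $s$ variables $(p,y)$. The function $F$ is a real polynomial of degree at most $2^s$ in these variables and in $\exp q_j$, $\sin q_j$, $1\le j\le s$. Each $q_j$ is a constant in $C$ times a product of at most two variables.

Such a function is locally Lipschitz, and it is definable on compact cubes. Fixing some of the variables $p$ at values in $C$ does not increase the format.

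**Theorem 3.1.** For each $k$, there is an integer $N_k(s)=2^{\mathrm{poly}(s)}$ with the following property. Let $V(t,\epsilon)$ be a minimax function of depth $k$ and format $s$. Suppose that, for small $t$,

$$\{\epsilon\in(0,1]:V(t,\epsilon)\ge0\}=(0,\epsilon^*(t)],\qquad\text{with }\epsilon^*(t)>0 .$$

Then, for every $N\ge N_k(s)$, we have $V(t,t^N)\ge0$ for small $t$.

The bound does not depend on the coefficients of $F$. For the proof, we first replace the nested optimization by a single stationarity condition, and then count critical values.

**Lemma 3.1.** For a minimax function $V$ of depth $k$ and format $s$, there is a function $L(p,z)$, with $z\in\mathbb R^l$ and $l\le\mathrm{poly}(s)$, such that:

(i) $L$ is a real polynomial of degree $O(2^s)$ in $p,z$ and in $\mathrm{poly}(s)$ terms $\exp q$, $\sin q$. Each $q$ is a real polynomial of degree at most 6 whose coefficients have absolute sum at most 4.

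(ii) For every $p$ and every $\xi\in\partial V(p)$, there is $z\in C^l$ with

$$L(p,z)=V(p),\qquad \nabla_pL(p,z)=\xi,\qquad\nabla_zL(p,z)=0 .$$

**Proof.** Substitute $y_i=(3u_i-u_i^3)/2$ for every optimized variable. This map sends both $C$ and $[-2,2]$ onto $C$. So $V$ is unchanged, and each optimum over $u\in C^{n_j}$ is also an optimum over $[-2,2]^{n_j}$. The arguments $q$ now have the form in (i).

We treat the blocks from the inside. If there is none, take $L=F$. Suppose that

$$V(p)=\max_{u\in C^{n_j}} g(p,u),\qquad p\in\mathbb R^a,$$

and that $L'$ satisfies (ii) for $g$. A minimum is treated symmetrically.

Let $V$ be differentiable at $p'$, and let $u'$ be a maximizer there. On a full neighborhood of $(p',u')$,

$$g(p,u)\le V(p)=g(p',u')+\nabla V(p')^T(p-p')+o(\|p-p'\|).$$

Hence, $(\nabla V(p'),0)\in\partial g(p',u')$. By (F3), compactness, and Carathéodory's theorem, every $\xi\in\partial V(p)$ is a convex combination $\sum_{i=0}^a\alpha_i\xi_i$, where

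$$(\xi_i,0)\in\partial g(p,u_i),\qquad g(p,u_i)=V(p),\qquad u_i\in C^{n_j}.$$

Define

$$L=\sum_{i=0}^a\alpha_iL'(p,u_i,z_i),\qquad\alpha_0=1-\sum_{i=1}^a\alpha_i,$$

and let $z$ collect $\alpha_1,\dots,\alpha_a$ and all $u_i,z_i$. Choose each $z_i$ by (ii) for $g$ and $(\xi_i,0)$. Then $L=V(p)$ and $\nabla_pL=\xi$, and the derivatives in $u_i,z_i$ vanish. The derivatives in $\alpha_i$ vanish because all values $L'(p,u_i,z_i)$ are equal.

Each of the $k$ steps uses at most $s+1$ copies of the preceding function and raises the degree by one. This gives the stated bounds. □

**Lemma 3.2.** Let $L$ be as in Lemma 3.1(i), with some variables fixed at values in $C$. Regard it as an entire function of the remaining variables. Then $L$ has at most $2^{\mathrm{poly}(s)}$ critical values on the complex box in which all real and imaginary parts lie in $[-2,2]$.

**Proof.** Let $a$ run through the real and imaginary parts of the polynomials $q$. The real and imaginary parts of $\nabla L$ are polynomials of degree $O(2^s)$ in the real coordinates and in $\exp(\pm a)$, $\cos a$, $\sin a$.

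When all coordinates lie in $(-3,3)$, we have $|a|\le A$ for an absolute integer constant $A$. On this domain, the functions

$$\exp(\pm a),\qquad \tau=\tan(a/2A),\qquad\gamma=1/(1+\tau^2)$$

form a Pfaffian chain of bounded degree. Since $\cos(a/A)=2\gamma-1$ and $\sin(a/A)=2\tau\gamma$, both $\cos a$ and $\sin a$ are polynomials of bounded degree in $\tau,\gamma$.

By (F2), the critical set in the box has at most $2^{\mathrm{poly}(s)}$ components. By the path property in (F1), $L$ is constant on each of them. □

**Proof of Theorem 3.1.** By (F1), $\epsilon^*(t)=ct^\sigma(1+o(1))$ with $\sigma\ge0$ rational. It suffices to show that $\sigma\le2^{\mathrm{poly}(s)}$. Assume $\sigma>0$, and put $\rho=1/\sigma$.

Step 1. Define $0<c_1<c_2$ by $cc_1^\sigma=1/2$ and $cc_2^\sigma=2$. Then, for small $\epsilon$,

$$V(c_1\epsilon^\rho,\epsilon)<0\le V(c_2\epsilon^\rho,\epsilon).$$

By (F1), there is a positive integer $\mu$ such that $-V(c_1\epsilon^\rho,\epsilon)\ge\epsilon^\mu$ for small $\epsilon$. No bound on $\mu$ will be needed.

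Consider the penalty function

$$U(t,\epsilon,\delta)=\delta t+\max\{0,-V(t,\epsilon)\}=\max_{\lambda\in C}\,[\delta t-\lambda^2V(t,\epsilon)].$$

It is a minimax function of depth $k+1$ and format $s+2$. Let $L(t,\epsilon,\delta,z)$ be given by Lemma 3.1 for $U$.

Step 2. Put $\delta=\epsilon^\mu$, and minimize $U$ over $t\in[c_1\epsilon^\rho,2c_2\epsilon^\rho]$. The value at the left end is at least $\epsilon^\mu$, and the value at the right end is at least $2c_2\epsilon^{\mu+\rho}$. At $t=c_2\epsilon^\rho$, it equals $c_2\epsilon^{\mu+\rho}$. So, for small $\epsilon$, the minimum is attained in the interior.

By (F3), some element of $\partial U$ at the minimizer has $t$-component zero. Lemma 3.1 then yields $(t,z)\in C^{1+l}$ such that, at $(t,\epsilon,\epsilon^\mu,z)$,

$$\nabla_{(t,z)}L=0,\qquad c_1\epsilon^{\mu+\rho}\le L\le c_2\epsilon^{\mu+\rho}. \tag{2}$$

Step 3. The solutions of (2) in $(0,1]\times C^{1+l}$ form a bounded definable set in which $\epsilon$ is arbitrarily small. By (F1), there is an analytic arc $(\epsilon(\omega),t(\omega),z(\omega))$ with $\epsilon(0)=0$ which lies in this set for small $\omega>0$. After reparametrization, $\epsilon(\omega)=\omega^a$ for a positive integer $a$. By (2), the value of $L$ along the arc is

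$$w(\omega)=c_3\omega^b+O(\omega^{b+1}),\qquad c_3\ne0,\qquad b/a=\mu+\rho .$$

The equations in (2) persist for complex $\omega$ near zero. Fix a small real $\omega>0$, and let $\zeta$ run through the $a$th roots of unity. All the points $(t(\zeta\omega),z(\zeta\omega))$ lie in the box of Lemma 3.2. They are critical points of one and the same function,

$$(t,z)\mapsto L(t,\omega^a,\omega^{a\mu},z).$$

Here, $\mu$ affects only the numerical value of a fixed variable, so the bound of Lemma 3.2 does not depend on it.

If $\omega$ is small enough, the critical values $w(\zeta\omega)$ include as many distinct numbers as there are values of $\zeta^b$. This number is $a/\gcd(a,b)$, the denominator of $\mu+\rho$, which is the numerator of $\sigma$. Hence, $\sigma\le2^{\mathrm{poly}(s)}$. □

Applying the theorem to $V(t)-\epsilon$ gives the following consequence.

**Corollary 3.1.** If a minimax function $V(t)$ of depth $k$ and format $s$ is positive for small $t$, and if $N\ge N_k(s+1)$, then $V(t)\ge t^N$ for small $t$.

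## 4. Elimination of the Transcendental Functions

By (F1), exactly one of $\Phi$ and $\neg\Phi$ is valid at a given $\theta$. So we may assume that $Q_1=\exists$. In this section, poly refers to the length of $\Phi$. We first turn validity into an inequality with a gap.

**Lemma 4.1.** One can compute in polynomial time a program for an integer polynomial $P$, and an integer $N\ge2$ in binary, with the following property. Put

$$W(t,\theta)=\max_{y^1}\min_{y^2}\cdots\operatorname*{opt}_{y^k}P(\theta,t,y,\exp(ty),\sin(ty)), \tag{3}$$

where all components of $y$ range over $C$, and exp and sin act componentwise. Then, for every $\theta$:

(i) if $\Phi$ is valid at $\theta$, then $W(t,\theta)\ge0$ for small $t$;

(ii) otherwise, $W(t,\theta)\le-t^N$ for small $t$.

**Proof.** The parameters $\theta$ will occur only polynomially. They count as coefficients in Definition 3.1, and we omit them from the notation.

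Step 1: Bounded variables. For each atom $E_t(u,v)$, add a variable $y\in C$ to the last block, and restrict it by the condition "$|u|>t$ or $u=ty$." Replace the atom by "$u=ty$ and $v=\exp(ty)$." An admissible $y$ always exists, and every admissible $y$ gives the atom its original truth value. Treat $S_t$ in the same way.

Next, write each original variable as $y/(1-y^2)$, with a new variable $y\in C$ restricted by $y^2<1$, and clear the positive denominators. Carrying numerators and denominators through a program increases its length by a constant factor.

Move all restrictions into the quantifier-free part, as conjuncts for existential blocks and as hypotheses for universal blocks. All variables now range over $C$. After pushing negations inward, the quantifier-free part is built by "and" and "or" from atoms $F_i>0$ and $F_i\ge0$. Each $F_i$ is a polynomial in $t,y,\exp(ty),\sin(ty)$. The negation of such a part has the same form.

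Say that $V(t,p,\epsilon)$ represents a formula $\psi(t,p)$ if, for all $t\in(0,1]$ and all $p$ with components in $C$, the set

$$\{\epsilon\in(0,1]:V(t,p,\epsilon)\ge0\}$$

has the form $(0,\epsilon^*]$ with $\epsilon^*>0$ when $\psi$ holds, and is empty otherwise. We show that every bounded formula with $j\le k$ blocks, starting with $\exists$, is represented by a minimax function of depth $j$ starting with max.

Step 2: One block. Consider $\exists y\,\varphi$. Put $\kappa_i=1$ for strict atoms and $\kappa_i=0$ for the others. Let $\chi(b)$ be a polynomial which, on 0–1 vectors, computes the truth value of $\varphi$ from those of its atoms. Let $K$ be an integer bound for all $|F_i|$, produced by repeated squaring. Define

$$V=\max_{y,b,z}\Big\{-(\chi(b)-1)^2-\sum_i(b_i^2-b_i)^2-\sum_ib_i^2(F_i-\kappa_i\epsilon-Kz_i^2)^2\Big\}.$$

Then $V\ge0$ iff, for some $y$, the inequalities $F_i\ge\kappa_i\epsilon$ hold on a set of atoms which makes $\varphi$ true. So $V$ represents $\exists y\,\varphi$.

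Step 3: One more block. A formula with $j+1$ blocks has the form $\exists y\,\neg\psi(t,p,y)$, where $\psi$ is represented by some $V$ of depth $j$. For fixed $t,p,y$, the formula $\neg\psi$ means that

$$-V(t,p,y,\eta)>0,\qquad\text{for all }\eta\in(0,1].$$

By Corollary 3.1 and continuity, this is equivalent to the existence of $\epsilon\in(0,1]$ with

$$-V(t,p,y,\eta)\ge\epsilon\eta^{N'},\qquad\text{for all }\eta\in[0,1].$$

The exponent $N'=2^{\mathrm{poly}}$ does not depend on $t,p,y,\theta$. Hence,

$$V'(t,p,\epsilon)=\max_y\min_{u\in C}\,[-V(t,p,y,u^2)-\epsilon u^{2N'}]$$

represents $\exists y\,\neg\psi$. Since $-V$ starts with min, $V'$ has depth $j+1$. The power $u^{2N'}$ costs polynomially many multiplications. As $k$ is fixed, the final program has polynomial length.

Step 4: The gap. Let $V(t,\epsilon)$ represent $\Phi$. Put $W(t)=V(t,t^{N''})$, with $N''=2^{\mathrm{poly}}$ from Theorem 3.1. That theorem gives (i). If $\Phi$ is not valid, then $W(t)<0$ for small $t$. Since $W$ again has polynomial format, Corollary 3.1 gives (ii) with $N=2^{\mathrm{poly}}$. □

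The next lemma provides exponentially many digits of the exponential function by a short formula. It is a version of the method of Brent and Salamin (Refs. 13, 21). Complex variables stand for pairs of real ones.

**Lemma 4.2.** In time polynomial in $\ell$, one can construct an existential polynomial formula $X_\ell(u,z)$ such that, for complex $|u|\le1/8$:

(i) $X_\ell(u,\exp u)$ holds;

(ii) $X_\ell(u,z)$ implies $|z-\exp u|\le2^{-2^\ell}$.

**Proof.** We may assume that $\ell$ is large. For $\kappa\neq0$ with $|\arg\kappa|\le\pi/8$, put $a_0=1$, $b_0=\kappa$, and

$$a_{j+1}=(a_j+b_j)/2,\qquad b_{j+1}^2=a_jb_j,\qquad\operatorname{Re}b_{j+1}>0. \tag{4}$$

All terms stay in this sector. Their common limit $a_\infty(\kappa)$ satisfies

$$1/a_\infty(\kappa)=(2/\pi)\log(4/\kappa)+O(|\kappa|),\qquad\kappa\to0. \tag{5}$$

This follows from Gauss's formula and the convergent logarithmic expansion of the complete elliptic integral (Ref. 21, Chapter 1). Both extend to the sector by analytic continuation.

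To estimate the speed of convergence, put $\zeta_j=\log(a_j/b_j)$. Then

$$|\operatorname{Im}\zeta_j|\le\pi/4,\qquad \zeta_{j+1}=\log\cosh(\zeta_j/2).$$

Since $|\tanh(\zeta/2)|\le1$ on this strip, $|\zeta_{j+1}|\le|\zeta_j|/2$. Also, $|\zeta_{j+1}|\le|\zeta_j|^2$ once $|\zeta_j|\le1$.

Let $h=2^{-2^{\ell+2}}$ and $\kappa=h^2z$, where $|z-1|\le1/4$. Then $|\zeta_0|=O(2^\ell)$. So, for some $r=O(\ell)$ independent of $z$, we have $|\zeta_r|\le h^4$, and thus $a_\infty/a_r=1+O(h^4)$. By (5),

$$\Delta(z):=1/a_r(h^2)-1/a_r(h^2z)=(2/\pi)\log z+O(h^2),$$

uniformly in $z$. Therefore,

$$\Lambda(z):=h\Delta(z)/\Delta(1+h)=\log z+O(h).$$

Let $X_\ell$ state that $|z-1|\le1/4$ and $|\Lambda(z)-u|^2\le h$. The number $h$ is defined by repeated squaring, and $\Lambda(z)$ by three runs of (4). Assertion (i) holds since $O(h)\le\sqrt h$. Conversely, $X_\ell(u,z)$ implies $|z-\exp u|=O(\sqrt h)$, which gives (ii). □

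It remains to find one explicit value of $t$ which is small enough. We use two more known facts.

**(F4)** (Ref. 22, Chapter 14.) Consider a polynomial formula with a fixed number of quantifier blocks and of free variables. Suppose it has at most $s$ variables and atoms, with degrees and coefficient bit lengths at most $2^s$. Then it is equivalent to a quantifier-free formula whose degrees and coefficient bit lengths are at most $2^{\mathrm{poly}(s)}$.

**(F5)** (Ref. 23.) For each nonzero algebraic number $\alpha$, there is a constant $c$ with the following property. If $S\ge2$, and $R$ is a nonzero integer polynomial with degree and coefficient bit lengths at most $S$, then $|R(e^\alpha)|\ge2^{-S^c}$.

Thus, such a bound holds at $\theta=e$. It holds also at $\theta=\cos1$: apply (F5), with $\alpha=i$, to $(2z)^{\deg R}R((z+z^{-1})/2)$.

**Proof of Theorem 2.2.** Take $P,N,W$ from Lemma 4.1. There is $K=2^{2^{\mathrm{poly}}}$ such that changing the arguments $\theta,\exp(ty),\sin(ty)$ by at most $\eta\le1$ each changes $P$ by at most $K\eta$.

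Let $\hat W$ arise from (3) by replacing exp and sin with their Taylor polynomials of degree $N$. Then

$$|W(t,\theta)-\hat W(t,\theta)|\le Kt^{N+1},\qquad 0<t\le1. \tag{6}$$

Consider the two conditions

$$\hat W(t,\theta)\ge-t^N/4, \tag{7}$$

$$\hat W(t,\theta)\le-3t^N/4. \tag{8}$$

By (6) and Lemma 4.1, condition (7) holds for small $t$ if $\Phi$ is valid, and (8) holds for small $t$ otherwise. Both are semialgebraic in $(t,\theta)$. Real quantifier elimination now proves (a).

For (b), conditions (7) and (8) serve only in the analysis; the algorithm never writes them down. By (F4), each is a Boolean combination of sign conditions on integer polynomials $R(\theta,t)$, with degrees and bit lengths $2^{\mathrm{poly}}$. By (F5), every nonzero coefficient of $R(\theta,\cdot)$ has modulus between $2^{-2^{\mathrm{poly}}}$ and $2^{2^{\mathrm{poly}}}$.

By Cauchy's root bound, there is a number $\nu$, polynomial in the length of $\Phi$, such that each $R(\theta,\cdot)$ has constant sign on $(0,t_0]$, where $t_0=2^{-2^\nu}$. We may assume that $t_0\le1/(8K)$ and $K\ge1$. Whichever of (7) and (8) holds for small $t$ then holds at $t_0$. By (6),

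$$\begin{aligned}W(t_0,\theta)&\ge-3t_0^N/8,&&\text{if $\Phi$ is valid},\\ W(t_0,\theta)&\le-5t_0^N/8,&&\text{otherwise}.\end{aligned} \tag{9}$$

Introduce complex variables subject to

$$X_\ell(t_0y_j,z_j),\qquad X_\ell(it_0y_j,z_j'),\qquad X_\ell(\alpha/8,z_0), \tag{10}$$

where $\alpha=1$ for $\theta=e$, and $\alpha=i$ for $\theta=\cos1$. Put

$$\tilde P=P\big(\operatorname{Re}(z_0^8),\,t_0,\,y,\,(\operatorname{Re}z_j)_j,\,(\operatorname{Im}z_j')_j\big).$$

By Lemma 4.2, system (10) is solvable for every $y$. For a suitable $\ell=\mathrm{poly}$, every solution gives a value $\tilde P$ at distance less than $t_0^N/8$ from the true value of $P$. By (9), $\Phi$ is therefore valid iff

$$\exists y^1\,\forall y^2\cdots Q_ky^k:\quad \tilde P\ge-t_0^N/2,$$

with all components of $y$ in $C$. It does not matter whether the inequality is required for some or for all solutions of (10).

So the variables of (10) can join the last block: (10) is a conjunct if $Q_k=\exists$, and a hypothesis if $Q_k=\forall$. The same applies to variables for $t_0$, $t_0^N$, and the steps of the programs. The resulting sentence has polynomial length. □

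## 5. Using Copositivity for Checking Local Optimality

The following lemma uses standard arguments; compare Ref. 5. We include a proof to obtain the exact form needed.

**Lemma 5.1.** From a universal polynomial sentence, one can compute in polynomial time an integer quartic form which is copositive iff the sentence is true.

**Proof.** Solvability of quadratic equations in the unit ball is $\Sigma_1\mathbb R$-complete (Ref. 24). Apply this to the negated sentence, and write the ball constraint as an equation with a slack variable. Translate and scale the ball into $\{z\ge0,\ \sum z_i\le1\}$, and add the squares of the equations. This gives an integer polynomial $G(z)\ge0$ of degree at most four. If the sentence is false, $G$ has a zero in this simplex. If it is true, $G$ has no real zero.

In the second case, (F4) and Cauchy's bound give $G\ge2^{-2^\ell}$ on $\{z\ge0,\ \sum z_i\le2\}$, with $\ell$ polynomial in the input length. Put

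$$R(y)=(4y_0-1)^2+\sum_{j=1}^\ell(y_j-y_{j-1}^2)^2,$$

$$H(z,y)=G(z)+2\cdot16^\ell R(y)-y_\ell^2,$$

and consider $H$ on the simplex

$$T=\Big\{(z,y)\ge0:\ \sum z_i+\sum y_j\le2\Big\}.$$

The zero of $R$ is $\bar y_j=4^{-2^j}$, and $\sum\bar y_j<1$. If the sentence is false, then $H(z,\bar y)<0$ at a zero $z$ of $G$, and $(z,\bar y)\in T$.

On $T$, we have $|y_0-\bar y_0|\le\sqrt R$ and

$$|y_j-\bar y_j|\le\sqrt R+3|y_{j-1}-\bar y_{j-1}|.$$

Hence, $|y_\ell-\bar y_\ell|\le4^\ell\sqrt R$, and so $H\ge G-2\bar y_\ell^2$. If the sentence is true, this is nonnegative.

Finally, add a slack variable for $T$, homogenize $H$ to degree four using half the sum of all variables, and clear denominators. □

**Proof of Theorem 2.1.** Extend the program by the chain rule so that it also computes the gradients. This creates no new phases and preserves (B). We construct a quantifier-free local formula $\mathrm{Val}_t(x,v)$, where $v$ contains a variable for every step and some auxiliary variables.

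Arithmetic steps are described by polynomial equations, with divisors required to be nonzero.

A step $b=\exp a$ with phase $p/q$, $q\ge1$, is described by

$$u=a-p/q,\qquad E_t(u,w),\qquad b=cw,\qquad c>0,\qquad c^q=e^p.$$

Here, $e$ is a parameter, denominators are cleared, and powers are computed by repeated squaring. For a log step, interchange $a$ and $b$.

For a sin or cos step with argument $a$ and phase $p/q$, use

$$u=a-p/q,\qquad S_t(u,w),\qquad w'>0,\qquad w^2+w'^2=1 .$$

The result is the imaginary or real part of $\zeta^p(w'+iw)$, where $\zeta=\exp(i/q)$. This number $\zeta$ is determined from the parameter $\cos 1$ by

$$|\zeta|=1,\qquad\operatorname{Re}(\zeta^q)=\cos1,\qquad\operatorname{Im}(\zeta^q)>0,\qquad|\zeta-1|\le1/q .$$

Indeed, every other $q$th root of $e^i$ has distance at least $(2/\pi)(2\pi-1)/q>1/q$ from 1.

For a step with phase zero, put $c=1$ or $\zeta^p=1$, so that no parameter is needed. Under (B), at most one of $e$ and $\cos1$ therefore occurs.

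For every $t\in(0,1]$, the formula has two properties:

(i) if $\mathrm{Val}_t(x,v)$ holds, then $v$ contains the true values of all steps at $x$;

(ii) by continuity, such a $v$ exists for all $x$ in some neighborhood of $\bar x$.

Below, function values and gradients stand for the corresponding entries of $v$ and $\bar v$.

(a) By (i) and (ii), $\bar x$ is a local solution iff the following local formula is valid:

$$\begin{aligned}\forall x,v,\bar v:\ &[\mathrm{Val}_t(x,v),\ \mathrm{Val}_t(\bar x,\bar v),\ 0<\|x-\bar x\|^2\le t^2,\ x\in M]\\&\Rightarrow f(x)\ge f(\bar x).\end{aligned}$$

For strict local solutions, make the last inequality strict. Theorem 2.2(b) with $k=1$ yields a universal polynomial sentence, and Lemma 5.1 yields the quartic form.

Conversely, a form is copositive iff the origin is a local minimizer of it on the orthant. By Lemma 5.1, local optimality is thus $\forall\mathbb R$-hard.

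(b) For every $t\in(0,1]$, Abadie's constraint qualification for $M_J$ is equivalent to

$$\begin{aligned}\forall u,\eta,\bar v\ \exists\tau,x,v:\ &[\mathrm{Val}_t(\bar x,\bar v),\ u\in\Gamma_J,\ \eta>0]\\&\Rightarrow[\mathrm{Val}_t(x,v),\ x\in M_J,\ 0<\tau<\eta,\ \|x-\bar x-\tau u\|^2\le\eta^2\tau^2].\end{aligned}$$

Apply Theorem 2.2(b) with $k=2$.

(c) Without (B), the same formulas contain both parameters. Theorem 2.2(a) reduces their validity to the signs of finitely many integer polynomials at $(e,\cos1)$. By the Lindemann–Weierstrass theorem, $e$ and $e^i$ are algebraically independent, and hence so are $e$ and $\cos1$. A nonzero polynomial therefore does not vanish at this point, and its sign is found by evaluation with increasing precision. □

**Remark 5.1.** The criteria of Ref. 1 use matrices and polyhedral cones. Suppose that the quartic form in Theorem 2.1(a) could be replaced by a list of such conditions with rational data, computed in polynomial time. Then $\forall\mathbb R=\mathrm{coNP}$ would follow, since quadratic programming is in NP (Ref. 25).

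**Remark 5.2.** Assumption (B) is needed only for (F5). A bound of the same kind for integer polynomials in the pair $(e,e^i)$ would remove it; we do not know of one. The polynomial bounds in the reduction are large, so the results classify the complexity of local optimality but do not give a practical test.
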